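\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\MSFE}{\mathrm{MSFE}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator*{\argmin}{argmin}

\title{Lasso Guarantees for Time Series Forecasting without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
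Model-free guarantees for the lasso on time series assume that the series forgets its past at a
prescribed speed. We show that forecasting needs no such assumption. Fit a single lasso, with
geometrically discounted observations and with each variable's penalty multiplied by a random factor
between $1$ and $2$. For every stationary process with light tails and nondegenerate innovations, its
mean squared forecast error exceeds that of the best $s$-sparse linear predictor by at most $s/T$, up
to logarithmic factors, once the sample size $T$ is nearly linear in $s$. The process may have long
memory or fail to be ergodic, and the linear model may be wrong. For bounded data with a two-sided
restricted eigenvalue condition, a random estimation window gives the iid rate $s\log p/T$ with no
extra logarithm. Both changes to the lasso are needed. With equal observation weights the excess
error can stay above a constant, and with a fixed common penalty it can be of order $T^{-1/2}$. The
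proof uses no deviation bound. It rests on a deterministic inequality by which the instability of the
randomized lasso is paid for by the fall in its training error.
\end{abstract}

\tableofcontents

\section{Introduction}

The standard analysis of the lasso has two ingredients. The Gram matrix must satisfy a restricted
eigenvalue (RE) condition, and the sample correlations between regressors and residuals must satisfy
a deviation bound (DB). For time series these are very different demands. RE asks that the regressors
keep moving in all directions. DB is a law of large numbers with a rate. Unless the model is correctly
specified, it can only be obtained by limiting the memory of the series.

The leading application is the vector autoregression (VAR)
\[
Z_t=A_1Z_{t-1}+\dots+A_dZ_{t-d}+\epsilon_t ,
\]
which is routinely fitted to data that nobody believes to follow it. Wong, Li and Tewari
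\cite{WLT16,WLT20} asked how far this practice is safe in high dimensions. They dropped the model and
took the best linear predictor, a $p\times q$ matrix with $s$ nonzero entries, as the target. For
stationary subgaussian series that are geometrically $\beta$-mixing, \cite{WLT16} obtains a squared
error of order $s\log(pq)/T^{1-\varepsilon}$ when $T\gtrsim(s\log p)^2$. The mixing assumption is
substantial. It excludes common long memory models, seasonal components with random phase, random
effects, and some autoregressions with discrete noise \cite{And}. Even for a Gaussian VAR its
constants depend on the dimension \cite{HW}.

Without mixing, the best linear predictor cannot be estimated. One can still ask whether the lasso
\emph{forecasts} as well as that predictor does. For the usual lasso the answer is no. Our main result
is that the answer becomes yes after two changes that standard software already supports. Observations
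are discounted geometrically with age, and each variable receives an independent random penalty factor
in $[1,2]$. The resulting forecast $\hat Y_{T+1}$ of a response $Y_{T+1}$ from regressors $X_{T+1}$
satisfies
\begin{equation}\label{eq:informal}
\E\|Y_{T+1}-\hat Y_{T+1}\|_2^2\ \le\ \min_{\|\Theta\|_0\le s}\E\|Y_1-\Theta'X_1\|_2^2
+\frac{s}{T}\,\mathrm{polylog}(pqT)
\end{equation}
for $s\ge1$ and $T\ge s\,\mathrm{polylog}(pqT)$. Besides stationarity and light tails, we assume only
that no linear combination of the regressors is almost determined by their past. This is a lower bound
on randomness. It places no upper bound on memory, and it does not involve the response.

\subsection{Overview of the Paper}

The table lists the worst-case excess forecast error of four versions of the lasso over stationary
processes. The precise conditions are in the results cited.
\begin{center}
\begin{tabular}{llll}
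\hline
Observation weights & Penalty & Excess error & Result\\
\hline
equal & fixed or randomized & $\gtrsim 1$ & Theorem \ref{thm:lower}(a)\\
discounted & fixed & $\gtrsim T^{-1/2}$ & Theorem \ref{thm:lower}(b)\\
discounted & randomized & $\lesssim s\,\mathrm{polylog}(pqT)/T$ & Corollary \ref{cor:main}\\
tapered, random window & randomized & $\lesssim s\log p/T$ & Theorem \ref{thm:exact}\\
\hline
\end{tabular}
\end{center}

Two ideas drive the upper bounds. First, updating a discounted objective with one more observation
gives, up to a negligible term, a time shift of the same objective. By stationarity its expected
minimum does not change. The forecast error is therefore at most the training error plus a term that
measures the sensitivity of the fit to the new observation. Second, this sensitivity is controlled by
the number of variables that are in the model or about to enter it. With no deviation bound that
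number can be far larger than $s$. But under random penalty factors, a variable that is likely to be
near the threshold is comparably likely to be well past it. Each such variable lowers the training
error by enough to pay for the instability it causes.

Section \ref{sec:prelim} defines the procedure and Section \ref{sec:main} states the results. Section
\ref{sec:ex} treats VAR and ARCH models, omitted variables, long memory and nonergodic series. The
appendices contain all proofs.

\subsection{Recent Work on High Dimensional Time Series}

Basu and Michailidis \cite{BM} analyze the lasso for Gaussian processes with bounded spectral density.
The paper \cite{WLT20} covers $\alpha$-mixing Gaussian processes and $\beta$-mixing processes with
subweibull tails. Ziemann et al.\ \cite{ZTPM} move the mixing time out of the leading term of the risk
of least squares, but still require $\beta$-mixing. Kaul \cite{Kaul} studies the lasso with linear long
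memory errors. Simchowitz et al.\ \cite{Sim} dispense with mixing for correctly specified linear
systems, where the noise is a martingale difference. Our Assumption \ref{as:innov} is a small-ball
condition of the kind they use. All these analyses show that regressors and residuals are nearly
uncorrelated in the sample, which is false in our setting.

That prediction can be possible where estimation is not is a familiar theme in information theory.
Han, Jana and Wu \cite{HJW21} and Han, Jiang and Wu \cite{HJW24} use stationarity to turn cumulative
bounds into next-step bounds for Markov and hidden Markov models. We use their shift argument in Theorem
\ref{thm:exact}. For bounded data, the same argument applied to the regret bound of Gerchinovitz
\cite{Ger} shows that a rate like \eqref{eq:informal} is statistically attainable. This is the closest
earlier result. It needs no design condition, but it uses exponential weights with a heavy-tailed
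prior, for which no polynomial running time is known. The efficient methods of \cite{GW,Kale} give
slower rates when the responses are arbitrary. None of these results concerns the lasso.

Both of our modifications are existing devices. Discounted lassos are used in adaptive filtering
\cite{ABG,BKT}, and random penalty factors were proposed for variable selection by Meinshausen and
B\"uhlmann \cite{MB}. Combining estimation windows is a known protection against structural breaks
\cite{PT}. Our proof borrows from the analysis of follow-the-perturbed-leader \cite{KV} the comparison
of consecutive minima and the use of exponential perturbations. It is also related to stability bounds
for iid \cite{BE} and mixing \cite{MR} data. Bounds based on uniform stability do not apply here,
because the lasso is not uniformly stable \cite{XCM}. The new step is Lemma \ref{lm:step}.

\section{Preliminaries}\label{sec:prelim}

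\paragraph{Lasso Procedure for Stationary Data}
Let $(X_t,Y_t)_{t\in\mathbb Z}$ take values in $\R^p\times\R^q$. We observe $(X_t,Y_t)_{t=1}^T$ and
$X_{T+1}$, and we forecast $Y_{T+1}$. For a VAR, $Y_t=Z_t$ and $X_t=(Z_{t-1};\dots;Z_{t-d})$. Put
\[
L=\log(8pq),\qquad \xi_j=\max\{1,\,2-E_j/L\},\quad j=1,\dots,p,
\]
where the $E_j$ are independent standard exponential variables, independent of the data. For a discount
rate $\eta\in(0,1)$ and a penalty $\lambda>0$, define
\begin{equation}\label{eq:lasso}
\hat\Theta\in\argmin_{\Theta\in\R^{p\times q}}\ \sum_{t=1}^T w_t\|Y_t-\Theta'X_t\|_2^2
+\lambda\sum_{j,k}\xi_j|\Theta_{jk}|,\qquad w_t=\eta(1-\eta)^{T-t}.
\end{equation}
If there are several minimizers we take the one of least Euclidean norm. The forecast is
$\hat Y_{T+1}=[\hat\Theta'X_{T+1}]_B$, where $[\cdot]_B$ clips each coordinate to $[-B,B]$. We compare
\[
\MSFE=\E\|Y_{T+1}-\hat Y_{T+1}\|_2^2\qquad\text{with}\qquad \risk(\Theta)=\E\|Y_1-\Theta'X_1\|_2^2 .
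\]
The first expectation includes the $\xi_j$. Averaging forecasts over several draws of them can only
decrease it, by Jensen's inequality. A minimizer $\Theta^\star$ of $\risk$ is a best linear predictor.

\paragraph{Matrix and Vector Notation}
The norms $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$ is the
Frobenius norm. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. For positive
semidefinite $\Gamma$ we write $\|v\|_\Gamma^2=v'\Gamma v$ and
$\|\Delta\|_\Gamma^2=\operatorname{tr}(\Delta'\Gamma\Delta)$. The weighted Gram matrix is
$\hat\Gamma=\sum_{t=1}^Tw_tX_tX_t'$. The symbols $\E_\xi$ and $\P_\xi$ integrate over the penalty
factors only, and $\sgn(0)=0$.

\section{Main Results}\label{sec:main}

We keep the RE condition in the form used by \cite{LW,WLT16}. No deviation bound will appear.

\begin{defn}[Restricted Eigenvalues]
A matrix $\Gamma$ satisfies the lower RE$(\alpha,\tau)$ condition if
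$v'\Gamma v\ge\alpha\|v\|_2^2-\tau\|v\|_1^2$ for all $v$. It satisfies the upper RE$(\bar\alpha,\tau)$
condition if $v'\Gamma v\le\bar\alpha\|v\|_2^2+\tau\|v\|_1^2$ for all $v$. We always take
$0<\alpha\le\bar\alpha$ and $\tau>0$.
\end{defn}

\subsection{Assumptions}

\begin{assump}[Stationarity]\label{as:stat}
The process $(X_t,Y_t)$ is strictly stationary with finite second moments.
\end{assump}

\begin{assump}[Tails]\label{as:tail}
There are $K,\gamma>0$ such that every coordinate $U$ of $X_t$ and of $Y_t$ satisfies
$\P(|U|>Kx)\le2\exp(-x^\gamma)$ for all $x>0$.
\end{assump}

\begin{assump}[Nondegenerate Innovations]\label{as:innov}
There are an integer $m\ge1$, $\kappa>0$ and $\rho\in(0,1]$ such that, for every $t$ and every unit
vector $v$,
\[
\P\big((v'X_t)^2\ge\kappa\ \big|\ X_u,\ u\le t-m\big)\ge\rho\quad\text{almost surely.}
\]
\end{assump}

The subgaussian case is $\gamma=2$. By enlarging $K$ we may assume $K^2\ge\kappa$. We do not assume
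that the process is centered or that $\Theta^\star$ is sparse.

The next lemma takes the place of a concentration inequality. Its data are arbitrary fixed numbers.

\begin{lm}[One-Step Inequality]\label{lm:step}
Fix finitely many points $(x_i,y_i)\in\R^p\times\R$, weights $w_i\ge0$ with $\sum_iw_i\le1$, and a
further point $(x,y)$. Let $\eta\in(0,1]$, $\lambda>0$ and $\mu\in[\lambda/2,\lambda]$. Put
$\Gamma=\sum_iw_ix_ix_i'$, $\psi(\vartheta)=\sum_j\xi_j|\vartheta_j|$,
$\ell(\vartheta)=(y-x'\vartheta)^2$ and
\[
F(\vartheta)=\sum_iw_i(y_i-x_i'\vartheta)^2+\lambda\psi(\vartheta),\qquad
F^+=(1-\eta)F+\eta(\ell+\mu\psi).
\]
Let $\hth$ minimize $F$ and let $r=y-[x'\hth]_B$. For a fixed $\theta\in\R^p$, put $D=F(\theta)-\min F$
and $D^+=F^+(\theta)-\min F^+$.
\begin{enumerate}
\item[(i)] We always have
$\|\hth-\theta\|_\Gamma^2\le D\le\ell(\theta)+2\lambda\|\theta\|_1+(D-D^+)/\eta$.
\item[(ii)] Suppose that $\|x_i\|_\infty,\|x\|_\infty\le R$, that $|y_i|,|y|\le B$ and that
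$\eta\le1/L$. Suppose that $\Gamma$ satisfies lower RE$(\alpha,\tau)$ with
$\alpha\ge36\tau\max\{\|\theta\|_0,1\}$. Assume either
\begin{equation}\label{eq:lamA}
\lambda^2\ge2^{15}B^2R^2L\,(R^2\eta+\tau)/\alpha,
\end{equation}
or that $\Gamma$ also satisfies upper RE$(\bar\alpha,\tau)$ and
\begin{equation}\label{eq:lamB}
\lambda^2\ge2^{15}B^2(R^4L\eta+\bar\alpha\tau)/\alpha .
\end{equation}
Then
\[
\E_\xi\Big[r^2+\frac D2+\frac\lambda8\|\hth-\theta\|_1\Big]\le
\ell(\theta)+\frac{5\lambda^2}{\alpha}\Big(\|\theta\|_0+\frac1q\Big)+\frac{\E_\xi[D-D^+]}{\eta}.
\]
\end{enumerate}
\end{lm}

\begin{rem}
The left side adds the out-of-sample loss, a bound on the in-sample prediction error, and the
estimation error. On the right are the loss of the competitor $\theta$, the usual lasso rate, and the
change in $D$. Discounting and stationarity make the mean of the last term negligible.
\end{rem}

\subsection{High Probability Guarantee for the Lower Restricted Eigenvalue Condition}

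\begin{pr}[RE]\label{pr:RE}
Suppose Assumption \ref{as:innov} holds, $1/T\le\eta\le1/2$ and $R^2\ge\kappa$. With probability at
least $1-m\exp(-\rho/(64m\eta))$, either $\max_{1\le t\le T}\|X_t\|_\infty>R$, or $\hat\Gamma$ satisfies
lower RE$(\alpha,\tau)$ with
\begin{equation}\label{eq:alphatau}
\alpha=\kappa\rho/32,\qquad \tau=96\,mLR^2\eta/\rho .
\end{equation}
If the inequality in Assumption \ref{as:innov} holds only unconditionally, the same is true with the
failure probability increased by $T\beta(m)$, where $\beta(\cdot)$ is the $\beta$-mixing coefficient of
$(X_t)$.
\end{pr}

\subsection{Forecast, Estimation and Prediction Errors}

\begin{thm}[Master Theorem without a Deviation Bound]\label{thm:master}
Suppose Assumption \ref{as:stat} holds, $\eta\le1/L$ and $\lambda$ satisfies \eqref{eq:lamA}. Let $\G$
be the event that $\hat\Gamma$ satisfies lower RE$(\alpha,\tau)$ and that $\|X_t\|_\infty\le R$ and
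$\|Y_t\|_\infty\le B$ for $1\le t\le T+1$. Let $\Theta$ be any matrix with at most $s$ nonzero entries
and at most $s_0\ge1$ in each column, where $\alpha\ge36s_0\tau$. Then
\begin{equation}\label{eq:master}
\MSFE+\E\Big[\Big(\tfrac12\|\hat\Theta-\Theta\|_{\hat\Gamma}^2
+\tfrac\lambda8\|\hat\Theta-\Theta\|_1\Big)1_{\G}\Big]
\le\risk(\Theta)+\frac{5\lambda^2(s+1)}{\alpha}+\mathrm{Rem},
\end{equation}
where
\[
\mathrm{Rem}=\E\big[\big(\|Y_{T+1}-\hat Y_{T+1}\|_2^2+2\lambda\|\Theta\|_1\big)1_{\G^c}\big]
+(1-\eta)^T\,\E\|Y_0-\hat\Theta'X_0\|_2^2 .
\]
\end{thm}

Under our assumptions the remainder is negligible, which gives the main result.

\begin{cor}[Lasso Guarantee without Mixing]\label{cor:main}
Suppose Assumptions \ref{as:stat}--\ref{as:innov} hold. Put $L_T=\log(8pqT)$ and choose
\[
\eta=4L_T/T,\qquad B=R=K(8L_T)^{1/\gamma}.
\]
Take $\alpha,\tau$ from \eqref{eq:alphatau}, and take $\lambda$ to give equality in \eqref{eq:lamA}. Let
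$\Theta$ have at most $s$ nonzero entries and at most $s_0\ge1$ in each column, and let
$\risk(\Theta)\le\risk(0)$. If
\begin{equation}\label{eq:size}
T\ge2^{19}\,\frac{m\,s_0\,R^2L_T^2}{\kappa\rho^2},
\end{equation}
then $\P(\G^c)\le3(8pqT)^{-7}$, and the left side of \eqref{eq:master}, hence also $\MSFE$, is at most
\[
\risk(\Theta)+C_\gamma\,\frac{mK^6}{\kappa^2\rho^3}\cdot\frac{(s+1)\,L_T^{3+6/\gamma}}{T}.
\]
The constant $C_\gamma$ depends only on $\gamma$.
\end{cor}

The tuning does not depend on $s$ or $\Theta$. The condition $\risk(\Theta)\le\risk(0)$ loses nothing,
since $\Theta=0$ is itself a competitor.

\begin{rem}[Estimation]
By \eqref{eq:master}, the lasso can be far from a sparse $\Theta^\star$ only if it forecasts
\emph{better} than $\Theta^\star$. No forecast can do so when the conditional mean of $Y_{T+1}$ given
the data is $(\Theta^\star)'X_{T+1}$. In that case we recover the familiar orders $\lambda s/\alpha$ for
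the $\ell_1$ error and $\lambda^2s/\alpha$ for the in-sample prediction error.
\end{rem}

\begin{rem}[The mixing case]
In the setting of \cite{WLT16}, the Paley--Zygmund inequality gives the unconditional form of
Assumption \ref{as:innov}, and $\beta(m)\le e^{-c_\beta m}$. By the last sentence of Proposition
\ref{pr:RE}, Corollary \ref{cor:main} then holds with $m=\lceil8L_T/c_\beta\rceil$. So that setting is
covered as well, at a sample size linear in the sparsity.
\end{rem}

\begin{rem}[Scope]
The bounds hold in expectation. As in \cite{WLT16}, they scale with the tails of $Y_t$ and not only
with those of the residual. We have not optimized constants or the power of $L_T$. We do not expect
that Assumption \ref{as:innov} can be replaced by a bound on the smallest eigenvalue of $\E X_tX_t'$.
Choosing between an isotropic iid design and an arbitrary one by a single coin toss makes that matrix
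well conditioned, and for arbitrary designs there is evidence that fast rates are computationally out
of reach \cite{ZWJ}.
\end{rem}

The extra logarithms come from the tails, from the one-sided design condition, and from fitting a
geometric weight into a finite sample. The next theorem removes them. For $N\ge0$ define cubic weights
\[
w_{t,N}=\frac{4\,t(t+1)(t+2)}{N(N+1)(N+2)(N+3)}\quad(1\le t\le N),\qquad
\Gamma_N=\sum_{t=1}^Nw_{t,N}X_tX_t'.
\]

\begin{thm}[The iid Rate]\label{thm:exact}
Let $q=1$ and suppose Assumption \ref{as:stat} holds with $|Y_t|\le B$ and $\|X_t\|_\infty\le R$.
Suppose that for each $N\ge1$, with probability at least $1-c_0/(N+4)$, the matrix $\Gamma_N$ satisfies
lower RE$(\alpha,\tau_N)$ and upper RE$(\bar\alpha,\tau_N)$, where $\tau_N=\tau_0L/(N+4)$. Independently
of everything else, draw $N\in\{0,\dots,T\}$ with probability proportional to $N+3$. Fit
\eqref{eq:lasso} to the last $N$ observations, with weights $w_{1,N},\dots,w_{N,N}$ in time order and with
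\[
\lambda^2=\lambda_N^2:=\frac{2^{15}B^2(4R^4+\bar\alpha\tau_0)L}{\alpha(N+4)} .
\]
Then for every $T\ge1$,
\[
\MSFE\le\min_{\theta\in\R^p}\Big\{\risk(\theta)+CB^2\,\frac{(\|\theta\|_0+1)\log(8p)}{T}\Big\},
\]
where $C$ depends only on $R,\alpha,\bar\alpha,\tau_0,c_0$.
\end{thm}

For $s\le p^{1-\varepsilon}$, this is the order of the minimax risk in sparse regression with
independent Gaussian noise \cite{RWY}. Here the response is an arbitrary bounded process that is
jointly stationary with the regressors.

\subsection{Lower Bounds}

Call a process \emph{regular} if it is stationary and centered, $q=1$, $|Y_t|\le4$, the $X_t$ are iid
uniform on $\{-1,1\}^p$, and the best linear predictor $\theta^\star$ has at most one nonzero entry.
Regular processes satisfy all our assumptions with universal constants. They also satisfy every
assumption of \cite{WLT16} other than mixing. Below, the clipping level is any $B\in[4,\infty]$.

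\begin{thm}[Both Modifications Are Needed]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $T$ there is a regular process with $p=1$ on which the lasso with equal weights
$w_t=1/T$, and with any penalty that is independent of the data, has
\[
\MSFE\ge(1+4/\pi^2)\,\risk(\theta^\star),\qquad \risk(\theta^\star)=1/2 .
\]
\item[(b)] There is a universal $c>0$ with the following property. Let $\eta\le c$,
$(1-\eta)^T\le\eta$ and $p=\lceil\eta^{-1/2}\rceil$. For every $\lambda>0$ there is a regular process on
which \eqref{eq:lasso} with $\xi_1=\dots=\xi_p=1$ has
\[
\MSFE-\risk(\theta^\star)\ge c\sqrt\eta\ge c/\sqrt{2T}.
\]
\item[(c)] For every $T$ and every estimator $\tilde\theta$, some regular process with $p=1$ has
$\E(\tilde\theta-\theta^\star)^2\ge1/8$.
\end{enumerate}
\end{thm}

In (a) the regression coefficient follows a slow cycle. In (b) the response holds many variables at
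the lasso threshold, which is the situation that the random factors prevent.

\section{Examples}\label{sec:ex}

In these examples the $\epsilon_t$ are iid vectors whose coordinates are independent and centered, with
unit variance and bounded subgaussian norm. Unless stated otherwise, $X_t=Z_{t-1}$ and $Y_t=Z_t$.
Appendix \ref{app:ex} verifies Assumptions \ref{as:tail} and \ref{as:innov} for Examples
\ref{ex:var}--\ref{ex:signal}, with constants that do not depend on the dimension.

\begin{exmp}[VAR and ARCH]\label{ex:var}
Let $(Z_t)$ be a causal stationary solution of $Z_t=AZ_{t-1}+\sigma_t\epsilon_t$. Here $A$ has operator
norm at most a fixed number below $1$, and $\sigma_t$ is a function of the past with values in a fixed
interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. This includes the subgaussian VAR and the ARCH model of
\cite{WLT16}. It also includes $A=I/2$ with $\sigma_t=1$ and random sign innovations, which is not even
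$\alpha$-mixing \cite{And}.
\end{exmp}

\begin{exmp}[Long Memory]\label{ex:long}
Let $Z_t=\sum_{j\ge0}A_j\epsilon_{t-j}$, where $A_0A_0'\succeq\sigma_-^2I$ and the rows of
$(A_0,A_1,\dots)$ have bounded Euclidean norm. This covers fractionally integrated series with any
memory parameter in $(0,1/2)$, with or without pervasive common factors. The autocovariances may decay
arbitrarily slowly.
\end{exmp}

\begin{exmp}[Omitted Variables]\label{ex:omit}
Observe any subset of the coordinates in Example \ref{ex:var} or \ref{ex:long}. Any number of variables
may be omitted, and they may affect all the others. The best linear predictor is then typically dense.
Corollary \ref{cor:main} still compares the lasso with every sparse predictor.
\end{exmp}

\begin{exmp}[Any Stationary Signal Observed in Noise]\label{ex:signal}
Let $Z_t=U_t+\sigma_-\epsilon_t$, where $(U_t)$ is independent of $(\epsilon_t)$ and is any stationary
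process whose coordinates satisfy the bound in Assumption \ref{as:tail}. It may contain cycles, rare
regime changes, deterministic chaos or permanent random effects. For the VAR($d$) regressors
$X_t=(Z_{t-1};\dots;Z_{t-d})$, Assumption \ref{as:innov} holds with $m=d$.
\end{exmp}

\begin{exmp}[Randomized Inputs]\label{ex:iid}
Let the $X_t$ be iid, isotropic and subgaussian with bounded entries. Let $(Y_t)$ be any bounded scalar
output that is jointly stationary with them. Then Theorem \ref{thm:exact} applies.
\end{exmp}

\appendix

\section{Proof of the Master Theorem}

We use the notation of Lemma \ref{lm:step}. Put $c(\vartheta)=2\sum_iw_i(y_i-x_i'\vartheta)x_i$.
Expanding the squares gives
\begin{equation}\label{eq:expand}
F(\vartheta+v)-F(\vartheta)=\|v\|_\Gamma^2
+\sum_j\big\{\lambda\xi_j(|\vartheta_j+v_j|-|\vartheta_j|)-c_j(\vartheta)v_j\big\}.
\end{equation}
A point $\vartheta$ minimizes $F$ if and only if $|c_j(\vartheta)|\le\lambda\xi_j$ for all $j$, with
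$c_j(\vartheta)=\lambda\xi_j\sgn\vartheta_j$ whenever $\vartheta_j\ne0$. Define the gaps
$g_j=\lambda\xi_j-|c_j(\hth)|\ge0$. Then
\begin{equation}\label{eq:growth}
F(\hth+v)-F(\hth)\ge\|v\|_\Gamma^2+\sum_jg_j|v_j| .
\end{equation}
In particular, two minimizers differ by a null vector of $\Gamma$, so the gaps do not depend on the
choice of minimizer. The \emph{nearly active set} is
\[
A=\{j:\ g_j<\lambda/L\}.
\]

\begin{lm}[Size of the Nearly Active Set]\label{lm:active}
If $\Gamma_{jj}\le R^2$ for all $j$, then for every $\theta\in\R^p$,
\[
\E_\xi|A|\le\|\theta\|_0+\frac1q+\frac{32R^2L}{\lambda}\,\E_\xi\|\hth-\theta\|_1 .
\]
\end{lm}

\begin{proof}
Fix $j$ and condition on all penalty factors except $\xi_j$. Let $\theta^0$ minimize $F$ subject to
$\vartheta_j=0$, and put $u=|c_j(\theta^0)|/\lambda$. Neither depends on $\xi_j$.

If $\xi_j\ge u$, then $\theta^0$ minimizes $F$ without the constraint, and $g_j=\lambda(\xi_j-u)$. Hence
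in all cases $j\in A$ implies $\xi_j<u+1/L$.

Suppose that $b=\lambda(u-\xi_j)$ is positive. By \eqref{eq:expand}, moving the $j$th coordinate of
$\theta^0$ by $b/(2R^2)$ in the direction of $c_j(\theta^0)$ lowers $F$ by at least $b^2/(4R^2)$. On the
other hand, in \eqref{eq:expand} at $\vartheta=\theta^0$ every summand other than the $j$th is
nonnegative. So $F(\hth)-F(\theta^0)\ge-b|\hth_j|$. Together these give $|\hth_j|\ge b/(4R^2)$. Thus
$\xi_j\le u-1/L$ implies $|\hth_j|\ge\lambda/(4R^2L)$.

For $z\ge1$ we have $\P(\xi_j\le z)=\min\{1,e^{L(z-2)}\}$. If $u\le1+1/L$, it follows that
$\P(\xi_j<u+1/L)\le e^{2-L}\le1/(pq)$. If $u>1+1/L$, it follows that
$\P(\xi_j<u+1/L)\le e^2\,\P(\xi_j\le u-1/L)$. By Markov's inequality and $e^2<8$,
\[
\P_\xi(j\in A)\le\frac1{pq}+\frac{32R^2L}{\lambda}\,\E_\xi|\hth_j| .
\]
Sum this over the $j$ with $\theta_j=0$, and bound the other probabilities by one.
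\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:step}]
The first inequality in (i) follows from \eqref{eq:growth}. For the second, note that
$\min F^+\ge(1-\eta)\min F$. So $D^+\le(1-\eta)D+\eta(\ell(\theta)+\mu\psi(\theta))$, and
$\mu\psi(\theta)\le2\lambda\|\theta\|_1$. We prove (ii) in five steps.

\begin{enumerate}
\item \emph{Preliminary bounds.} The lower RE condition gives, for every set $J$,
\begin{equation}\label{eq:compat}
\|v_J\|_1\le\sqrt{|J|}\,\|v\|_2\le\sqrt{|J|/\alpha}\,\|v\|_\Gamma+\sqrt{|J|\tau/\alpha}\,\|v\|_1 .
\end{equation}
It also gives $R^2\ge\Gamma_{11}\ge\alpha-\tau\ge\alpha/2$. Note that $L>2$, so $\eta<1/2$. Put
$h=8BR\eta$ and
\[
\chi=128B^2(R^2\eta+\tau)/\alpha\ \text{ under \eqref{eq:lamA}},\qquad
\chi=128B^2R^2\eta/\alpha\ \text{ under \eqref{eq:lamB}}.
\]
In both cases $\lambda^2\ge256R^2L\chi$. In both cases also
$\lambda^2\ge2^{14}B^2R^2L\eta\ge2^{14}(BRL\eta)^2$. Therefore
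\begin{equation}\label{eq:consts}
\frac{32R^2L\chi}{\lambda}\le\frac\lambda8,\qquad \chi\le\frac{\lambda^2}{256\alpha},\qquad
\frac{\lambda}{2L}\ge2h .
\end{equation}
Finally, $F(\hth)\le F(0)\le B^2$. Hence $\lambda\psi(\hth)\le B^2$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:cbound}
|c(\hth)'v|\le2B\|v\|_\Gamma\quad\text{for all }v .
\end{equation}

\item \emph{The new terms.} Since $|y|\le B$, clipping gives $|r|\le2B$ and $r(y-x'\hth)\ge r^2$. Using
$z^2\ge2rz-r^2$, we get
\[
\ell(\hth+v)\ge r^2-2r\,x'v\ge r^2-4BR\|v\|_1 .
\]
Also $\mu\psi(\hth+v)\ge\mu\psi(\hth)-4BR\|v\|_1$. This is trivial if $\hth=0$. Otherwise
$\lambda\le\|c(\hth)\|_\infty\le2BR$ by \eqref{eq:cbound}, and it follows from $\xi_j\le2$.

\item \emph{Stability.} We claim that
\begin{equation}\label{eq:stab}
\min F^+\ge(1-\eta)\min F+\eta\big(r^2+\mu\psi(\hth)-\chi|A|\big).
\end{equation}
First let $|A|\le\alpha/(4\tau)$. By \eqref{eq:growth}, Step 2, \eqref{eq:consts} and \eqref{eq:compat},
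\begin{align*}
F^+(\hth+v)-(1-\eta)\min F-\eta\big(r^2+\mu\psi(\hth)\big)
&\ge\tfrac12\|v\|_\Gamma^2+2h\|v_{A^c}\|_1-h\|v\|_1\\
&=\tfrac12\|v\|_\Gamma^2-h\big(2\|v_A\|_1-\|v\|_1\big)\\
&\ge\tfrac12\|v\|_\Gamma^2-2h\sqrt{|A|/\alpha}\,\|v\|_\Gamma\\
&\ge-2h^2|A|/\alpha\ \ge\ -\eta\chi|A| .
\end{align*}
Now let $|A|>\alpha/(4\tau)$. Under \eqref{eq:lamA} we have $r^2+\mu\psi(\hth)\le5B^2\le\chi|A|$, so
\eqref{eq:stab} follows from $\min F^+\ge(1-\eta)\min F$. Under \eqref{eq:lamB} this case cannot occur.
Indeed, $|c_j(\hth)|\ge\lambda/2$ on $A$. Taking $v=(\sgn c(\hth))_A$ in \eqref{eq:cbound} and using the
upper RE condition gives $\lambda^2|A|\le16B^2(\bar\alpha+\tau|A|)$. Since $16B^2\tau\le\lambda^2/2$, we
get $|A|\le32B^2\bar\alpha/\lambda^2\le\alpha/(4\tau)$.

\item \emph{The gain in the penalty.} Subtracting \eqref{eq:stab} from $F^+(\theta)$ and rearranging gives
\begin{equation}\label{eq:basic}
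r^2+D\le\ell(\theta)+\frac{D-D^+}\eta+\mu\big(\psi(\theta)-\psi(\hth)\big)+\chi|A| .
\end{equation}
Let $S$ be the support of $\theta$, $s=|S|$ and $\Delta=\hth-\theta$. Since $\xi_j\in[1,2]$ and
$s\tau/\alpha\le1/36$, inequality \eqref{eq:compat} gives
\[
\psi(\theta)-\psi(\hth)\le3\|\Delta_S\|_1-\|\Delta\|_1
\le3\sqrt{s/\alpha}\,\|\Delta\|_\Gamma-\tfrac12\|\Delta\|_1 .
\]
As $\|\Delta\|_\Gamma^2\le D$ and $\lambda/2\le\mu\le\lambda$, we obtain
\begin{equation}\label{eq:gain}
\mu\big(\psi(\theta)-\psi(\hth)\big)\le\frac D2+\frac{9\lambda^2s}{2\alpha}-\frac\lambda4\|\Delta\|_1 .
\end{equation}

\item \emph{The gain pays for the instability.} By Lemma \ref{lm:active} and \eqref{eq:consts},
\[
\chi\,\E_\xi|A|\le\frac{\lambda^2}{256\alpha}\Big(s+\frac1q\Big)+\frac\lambda8\,\E_\xi\|\Delta\|_1 .
\]
Insert this and \eqref{eq:gain} into the expectation of \eqref{eq:basic}.\qedhere
\end{enumerate}
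\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:master}]
Problem \eqref{eq:lasso} separates over columns. Fix a column $k$, let $\theta$ be the $k$th column of
$\Theta$, and put $\ell_t(\vartheta)=(Y_{tk}-X_t'\vartheta)^2$. Apply Lemma \ref{lm:step} with
$F=\sum_{t=1}^Tw_t\ell_t+\lambda\psi$, $\ell=\ell_{T+1}$ and $\mu=\lambda$. Let $\tilde F$,
$\tilde\theta$ and $\tilde D$ be the analogues of $F$, $\hth$ and $D$ computed from observations
$2,\dots,T+1$. Because the weights are geometric,
\begin{equation}\label{eq:shift}
F^+=\tilde F+\eta(1-\eta)^T\ell_1 .
\end{equation}
Hence $D^+\ge F^+(\theta)-F^+(\tilde\theta)\ge\tilde D-\eta(1-\eta)^T\ell_1(\tilde\theta)$. By
stationarity, $\E\tilde D=\E D\le\E F(\theta)<\infty$ and $\E\ell_1(\tilde\theta)=\E\ell_0(\hth)$. So
\[
\E[D-D^+]/\eta\le(1-\eta)^T\,\E\ell_0(\hth).
\]
The event $\G$ depends only on the data. On $\G$, use part (ii) of the lemma conditionally on the data,
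together with $D\ge\|\hth-\theta\|_{\hat\Gamma}^2$. On $\G^c$, part (i) gives
\begin{equation}\label{eq:off}
r^2+D/2\le\ell(\theta)+(D-D^+)/\eta+\big(r^2+2\lambda\|\theta\|_1\big).
\end{equation}
Take expectations and sum over the $q$ columns.
\end{proof}

\section{Proofs for Stationary Processes with Nondegenerate Innovations}

\begin{proof}[Proof of Proposition \ref{pr:RE}]
We may assume $\tau<\alpha$, since otherwise every positive semidefinite matrix satisfies the
condition. Let $n=\lceil1/(2\eta)\rceil\le T$, and let $\hat\Sigma$ be the average of $X_tX_t'$ over the
last $n$ observations. Their weights are at least $\eta(1-(n-1)\eta)\ge\eta/2$, so
$\hat\Gamma\succeq\hat\Sigma/4$. Put
\[
\alpha_0=4\alpha=\kappa\rho/8,\qquad z=\rho n/(64mL),\qquad k=\lfloor z\rfloor .
\]
Then $4\tau\ge3R^2/z$. So $\tau<\alpha$ implies $z>3R^2/\alpha_0\ge24$, and therefore $n\ge m$ and
$k-1\ge z/3>R^2/\alpha_0$. It suffices to show that $\hat\Sigma$ satisfies lower
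RE$(\alpha_0,R^2/(k-1))$.

\emph{One direction.} Split the $n$ times into residue classes modulo $m$. A class has $n'\ge n/(2m)$
elements. For a unit vector $v$, the number of times in the class with $(v'X_t)^2\ge\kappa$
stochastically dominates a Binomial$(n',\rho)$ variable. It is therefore at least $\rho n'/2$, except
with probability $e^{-\rho n'/8}\le e^{-\rho n/(16m)}$. If this holds in every class, then
$\|v\|_{\hat\Sigma}^2\ge4\alpha_0$.

\emph{Sparse directions.} Let $k'=\min\{k,p\}$. For each support of size $k'$, take a $1/k$-net of its
unit sphere. The nets have at most $(3pk)^{k'}\le e^{2kL}\le e^{\rho n/(32m)}$ points in total. So the
bound above holds at all of them, except with probability
$me^{-\rho n/(32m)}\le me^{-\rho/(64m\eta)}$. Suppose it does, and that $\|X_t\|_\infty\le R$ for
$1\le t\le T$. Then $\|u\|_{\hat\Sigma}\le R\|u\|_1$ for all $u$. Hence every $k$-sparse unit vector
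satisfies $\|v\|_{\hat\Sigma}\ge2\sqrt{\alpha_0}-R/\sqrt k\ge\sqrt{\alpha_0}$.

\emph{All directions.} We use the transfer argument of Oliveira \cite{Oli}. Let
$M=\hat\Sigma-\alpha_0I$ and $v\ne0$. Let $\tilde v$ be the average of $k$ independent vectors, each
equal to $\|v\|_1\sgn(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Since $\tilde v$ is $k$-sparse,
\[
0\le\E[\tilde v'M\tilde v]=\Big(1-\frac1k\Big)v'Mv+\frac{\|v\|_1}k\sum_j|v_j|M_{jj}.
\]
As $M_{jj}\le R^2$, this gives $v'Mv\ge-R^2\|v\|_1^2/(k-1)$, as required.

For the last sentence of the proposition, the law of a residue class is within $n'\beta(m)$ in total
variation of the product of its marginals \cite[Lemma 4.1]{Yu}. Apply this in each class to the event
that the count is too small at some point of the nets, and add over the classes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Put $H=8pqT$. Condition \eqref{eq:size} gives $\alpha\ge36s_0\tau$, $\eta\le1/L$, $m\le T$ and
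$\rho/(64m\eta)\ge8L_T$. The probability that some coordinate at times $1,\dots,T+1$ exceeds $R$ in
absolute value is at most $2(p+q)(T+1)H^{-8}\le H^{-7}$. The failure probability in Proposition
\ref{pr:RE} is at most $H^{-7}$, or $2H^{-7}$ in the mixing case. So $\P(\G^c)\le3H^{-7}$.

We now bound the remainder in Theorem \ref{thm:master}. Each coordinate has $L^8$ norm at most
$C_\gamma K$. Also $\lambda^2\ge R^4/T$, because $R^2\ge\alpha$. By Cauchy--Schwarz,
\[
\E\big[\|Y_{T+1}-\hat Y_{T+1}\|_2^2\,1_{\G^c}\big]\le C_\gamma qR^2H^{-7/2}.
\]
Next, $\E X_tX_t'\succeq\kappa\rho I$ and $\risk(\Theta)\le\risk(0)$ give
$\alpha\|\Theta\|_F^2\le\E\|\Theta'X_1\|_2^2\le4\E\|Y_1\|_2^2$. Hence
\[
2\lambda\|\Theta\|_1\le\lambda^2s/\alpha+\alpha\|\Theta\|_F^2\le\lambda^2s/\alpha+C_\gamma qK^2 .
\]
Finally, comparison with zero shows that the $k$th column of $\hat\Theta$ has $\ell_1$ norm at most
$\sum_tw_tY_{tk}^2/\lambda$. So
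\[
\E\|Y_0-\hat\Theta'X_0\|_2^2\le C_\gamma qK^2(1+pK^4/\lambda^2)\le C_\gamma K^2H,
\qquad (1-\eta)^T\le H^{-4}.
\]
Altogether $\mathrm{Rem}\le\lambda^2s/\alpha+C_\gamma R^2/T\le C_\gamma\lambda^2(s+1)/\alpha$. It remains
to note that $\lambda^2/\alpha\le CmR^6L_T^3/(\kappa^2\rho^3T)$ for a universal $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Fix $\theta$ and put $s=\max\{\|\theta\|_0,1\}$. Since $\MSFE\le4B^2$, we may assume
$\risk(\theta)\le4B^2$, and then $\E(X_1'\theta)^2\le9B^2$. For $N\ge1$ the weights $w_{t,N}$ sum to one,
so $\E\Gamma_N=\E X_1X_1'$. Letting $N\to\infty$ in the lower RE condition gives
$\E X_1X_1'\succeq\alpha I$. Hence $\|\theta\|_1\le3B\sqrt{s/\alpha}$ and
\begin{equation}\label{eq:l1}
2\lambda_N\|\theta\|_1\le3B^2+3\lambda_N^2s/\alpha .
\end{equation}

Let $F_N=\sum_{t=1}^Nw_{t,N}\ell_t+\lambda_N\psi$ and $d_N=\E[F_N(\theta)-\min F_N]\ge0$. Let $a_N$ be the
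mean squared error of the clipped forecast of $Y_{N+1}$ made from $F_N$, minus $\risk(\theta)$. With
$\eta=4/(N+4)$, the definition of the weights gives
\[
F_{N+1}=(1-\eta)F_N+\eta(\ell_{N+1}+\mu\psi),\qquad
\mu=\lambda_N-\frac{\lambda_N-\lambda_{N+1}}{\eta}\in[\tfrac34\lambda_N,\lambda_N].
\]
Let $n_0=L\max\{4,36s\tau_0/\alpha\}$. For $N\ge n_0$, the hypotheses of Lemma \ref{lm:step}(ii), in the
version \eqref{eq:lamB}, hold except with probability $\delta_N=\min\{1,c_0/(N+4)\}$. For $N<n_0$ put
$\delta_N=1$. In both cases $\delta_N\le CsL/(N+4)$. Use part (ii) where it applies and \eqref{eq:off}
elsewhere. With \eqref{eq:l1} this gives
\[
a_N+\frac{d_N}2\le\frac{N+4}4(d_N-d_{N+1})+\frac{13\lambda_N^2s}\alpha+7B^2\delta_N .
\]
Multiplying by $N+3$,
\[
(N+3)a_N\le\tfrac14\big[(N+2)(N+3)d_N-(N+3)(N+4)d_{N+1}\big]+CB^2sL .
\]
The bracket telescopes over $N=0,\dots,T$, and $d_0\le2\lambda_0\|\theta\|_1\le CB^2sL$ by
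\eqref{eq:l1}. So $\sum_{N=0}^T(N+3)a_N\le CB^2sLT$. By stationarity, $a_N$ is also the excess error in
forecasting $Y_{T+1}$ from the last $N$ observations. Divide by $\sum_{N=0}^T(N+3)\ge T^2/2$.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $U$ be uniform on $[0,2\pi]$ and independent of $(X_t)$. Put $b_t=\cos(\pi t/(T+1)+U)$ and
$Y_t=(3+b_t)X_t$. This process is regular, with $\theta^\star=3$ and $\risk(\theta^\star)=1/2$. We have
$b_{T+1}=-\cos U$ and
\[
\bar b=\frac1T\sum_{t=1}^Tb_t=-a\sin U,\qquad a=\frac1T\cot\frac{\pi}{2T+2}\ge\frac2\pi .
\]
The inequality uses $\cot z\ge1/z-2/\pi$ on $(0,\pi/2]$. Condition on the penalty, and absorb $\xi_1$
into $\lambda$. The lasso is $\hth=(3+\bar b-\lambda/2)_+\in[0,4]$, so clipping has no effect. Since
$\E[\cos U\mid\sin U]=0$, we get $\MSFE=1/2+\E(\hth-3)^2$. If $\lambda\le4$, the last term equals
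$\E(\bar b-\lambda/2)^2\ge a^2/2\ge2/\pi^2$. If $\lambda>4$, then $\hth\le2$ and the term is at least one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Throughout, $\eta$ is smaller than a suitable universal constant. From
$1-\eta T\le(1-\eta)^T\le\eta\le1/2$ we get $\eta\ge1/(2T)$. Put $\omega=\sum_tw_t\in[1-\eta,1]$ and
$\cH=\{I/2\preceq\hat\Gamma\preceq2I\}$. We have $\E\hat\Gamma=\omega I$, $\max_tw_t\le\eta$ and
$\sum_tw_t^2\le\eta$. Bernstein's inequality and a $1/4$-net of the sphere
\cite[Proposition 5.16 and Lemma 5.4]{Ver} give $\P(\cH^c)\le2\cdot9^pe^{-c'/\eta}\le\eta^2$, where $c'>0$
is universal.

\emph{Large penalty: $\lambda\sqrt p>1/100$.} Take $Y_t=X_{t1}$. The optimality conditions show that
$(1-\lambda/(2\omega))_+e_1$ is a lasso solution, and on $\cH$ it is the only one. So the excess error
is at least $\frac12\min\{1,\lambda^2/4\}$. This is at least a constant times $1/p$, hence a constant
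times $\sqrt\eta$.

\emph{Small penalty: $\lambda\sqrt p\le1/100$.} Let $\hth_{t-1}$ be the lasso fitted to the $T$
observations before time $t$. Draw $X_t$ and a uniform sign $\zeta_t$, independently of each other and
of the past, and set
\[
Y_t=f_t+2\zeta_t,\qquad f_t=\tfrac12\sgn(\one'X_t)-\sgn(X_t'\hth_{t-1}),
\]
where $\one$ is the vector of ones. The window of the last $T$ observations is a Markov chain on a
finite set. We take a stationary version of it. Multiplying all the $Y_t$ by one independent uniform
sign then gives a regular process with $\theta^\star=0$. This changes neither $\MSFE$ nor $\risk(0)$, so
we may work with the process before the multiplication.

Write $X,Y,f,\zeta,\hat Y$ for the variables at time $T+1$. Let $J$ be the support of $\hth=\hth_T$, and
put $\nu=\E[\|\hth\|_2\,1_{\cH}]$. Use the notation of the proof of Theorem \ref{thm:master} with
$\theta=0$ and all $\xi_j=1$. By \eqref{eq:expand}, $D=\|\hth\|_{\hat\Gamma}^2$, and $D\le F(0)\le16$. So
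on $\cH$ we have $\|\hth\|_2\le6$ and $D\le12\|\hth\|_2$.

\begin{enumerate}
\item \emph{Reduction to $\nu$.} By the Paley--Zygmund inequality, $|X'\hth|\ge\|\hth\|_2/2$ with
conditional probability at least $3/16$. Hence
\[
\MSFE-\risk(0)\ge-2\E[f\hat Y]\ge\E|\hat Y|\ge3\nu/32 .
\]
It suffices to bound $\nu$ below by a constant times $\sqrt\eta$. We may assume $\nu\le1/100$.

\item \emph{Many variables are active.} The coordinates of $X$ outside $J$ are conditionally independent
of $X'\hth$, and $\E|\one'X|\ge\sqrt{p/3}$. So
$\E[Y\one'X]\ge\frac12\sqrt{p/3}-\E\sqrt{|J|}$. On the other hand,
$\sum_tw_tY_tX_t=\hat\Gamma\hth+c(\hth)/2$ with $\|c(\hth)\|_\infty\le\lambda$, and always
$|\one'\hat\Gamma\hth|\le\|\one\|_{\hat\Gamma}\|\hth\|_{\hat\Gamma}\le4p$. By stationarity,
\[
\omega\,\E[Y\one'X]\le2\sqrt p\,\nu+4p\eta^2+\lambda p/2\le0.03\,\omega\sqrt p .
\]
Thus $\E\sqrt{|J|}\ge\sqrt p/4$, and so $\E|J|\ge p/16$.

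\item \emph{Active variables fit the new noise.} Let $z=\sgn\hth$ and
$v=\frac\eta{64}(\zeta X+z)_J$. Each $v_jz_j$ is $0$ or $\eta/32$. So $\hth+v$ has the same signs as
$\hth$, and $F(\hth+v)-F(\hth)=\|v\|_{\hat\Gamma}^2$ by \eqref{eq:expand}. From
$D^+\ge F^+(0)-F^+(\hth+v)$ we get
\[
D^+-D\ge-\eta D-\|v\|_{\hat\Gamma}^2
+\eta\big[2YX'(\hth+v)-2(X'\hth)^2-2(X'v)^2-\lambda\|\hth\|_1-\lambda\|v\|_1\big].
\]
Take conditional expectations given the past, on $\cH$. We have
$X'v=\frac\eta{64}(\zeta|J|+X'z)$ and $|f|\le3/2$. So the term $2\eta YX'v$ contributes at least
\[
\frac{\eta^2}{32}\Big(2|J|-\frac32\sqrt{|J|}\Big)\ge\frac{\eta^2|J|}{64}.
\]
Since $\eta p\le1$ and $\lambda\le1/100$, each of $\|v\|_{\hat\Gamma}^2$, $2\eta(X'v)^2$ and
$\eta\lambda\|v\|_1$ is at most $\eta^2|J|/512$. The four remaining terms contribute at least
$-(12+3+12+1)\eta\|\hth\|_2$. Off $\cH$ we use $D^+-D\ge-16$. Therefore
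\[
\E[D^+-D]\ge\frac{\eta^2}{128}\Big(\frac p{16}-p\eta^2\Big)-28\eta\nu-16\eta^2 .
\]

\item \emph{Stationarity.} By \eqref{eq:shift}, $D^+\le\tilde D+16\eta(1-\eta)^T$. So
$\E[D^+-D]\le16\eta^2$. With Step 3 this gives $28\nu\ge\eta p/4096-32\eta$. Since $\eta p\ge\sqrt\eta$
and $\eta$ is small, the proof is complete.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Let $Y_t=bX_t$, where $b$ is drawn once, independently of $(X_t)$. Under one law $b$ is uniform on
$\{0,1\}$, and under another it is uniform on $\{0,-1\}$. Then $\theta^\star=\pm1/2$. Given $b=0$, the
data have the same distribution under both laws. So the two risks add to at least
$\frac12\E[(\tilde\theta-\frac12)^2+(\tilde\theta+\frac12)^2\mid b=0]\ge\frac14$.
\end{proof}

\section{Verification of Assumptions for the Examples}\label{app:ex}

\paragraph{Innovations}
Let $\nu_4\ge3$ bound the fourth moments of the coordinates of $\epsilon_t$. Let $V$ be a linear
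combination of such coordinates, with variance $\sigma^2\ge\sigma_-^2$, and let $a\in\R$. Then
$\E(a+V)^2=a^2+\sigma^2$ and $\E(a+V)^4\le8\nu_4(a^2+\sigma^2)^2$. By the Paley--Zygmund inequality,
\[
\P\big((a+V)^2\ge\sigma_-^2/2\big)\ge1/(32\nu_4).
\]
Let $v$ be a unit vector. In Examples \ref{ex:var} and \ref{ex:long}, $v'Z_t$ has the form $a+V$
conditionally on everything before time $t$. In Example \ref{ex:signal}, $v'X_t$ has this form
conditionally on the whole process $(U_u)$ and on $(\epsilon_u)_{u<t-d}$, and these determine $X_u$ for
$u\le t-d$. By the tower property, Assumption \ref{as:innov} holds with $\kappa=\sigma_-^2/2$,
$\rho=1/(32\nu_4)$, and $m=1$ or $m=d$ respectively. Example \ref{ex:omit} follows by taking $v$
supported on the observed coordinates.

\paragraph{Tails}
In Example \ref{ex:var}, $Z_t=\sum_{j\ge0}\sigma_{t-j}A^j\epsilon_{t-j}$. So in Examples
\ref{ex:var}--\ref{ex:omit}, each coordinate of $Z_t$ is a sum of conditionally subgaussian martingale
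differences whose variance proxies have a bounded sum. This gives Assumption \ref{as:tail} with
$\gamma=2$. In Example \ref{ex:signal} it holds with $\gamma$ replaced by $\min\{\gamma,2\}$.

\paragraph{Randomized Inputs}
The weights $w_{t,N}$ are at most $4/(N+3)$ and sum to one. Let $k=\lfloor c'N/L\rfloor$ for a small
constant $c'>0$, and suppose $k\ge1$. Bernstein's inequality and a union bound over nets show that
$|v'(\Gamma_N-I)v|\le1/54$ for all $2k$-sparse unit vectors, except with probability $2e^{-c''N}$. By
Lemma 12 of \cite{LW}, a bound $\delta$ on such vectors extends to the bound
$27\delta(\|v\|_2^2+\|v\|_1^2/k)$ on all vectors. This gives both RE conditions, with $\alpha=1/2$,
$\bar\alpha=3/2$ and tolerance $1/(2k)\le\tau_N$ for large enough $\tau_0$. If $k=0$, a large enough
$\tau_0$ gives $\tau_N\ge\max\{\alpha,R^2\}$, and both conditions hold surely.

\end{document}
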